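# Time-varying vector autoregressive modeling without smoothness via tensor decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time-varying vector autoregression has a new $N\times N$ transition matrix for each of its $T$ observations. It is usually made estimable by assuming that the matrices move smoothly, break rarely, or switch by a specified rule. This paper shows that none of these assumptions is needed when the $N\times N\times T$ transition tensor has low rank along time. For stable Gaussian models, we determine the minimax risk for all multilinear ranks, which settles a proposal of Wang, Zheng, Lian and Li (2022). For temporal rank $r$, a convex program attains the optimal total squared error $r(N^2+T)$ from one trajectory, with no logarithmic factor and no signal strength condition. When $T\le N^2$, this single estimator is minimax over regime-switching, factor-driven and functional-coefficient models, even against methods that are told the hidden states. Moreover, up to logarithmic factors in the range of $T$, the same rates hold for a fixed number of regimes or states that are chosen with knowledge of all past, present and future innovations. Under a strong factor condition, two further least squares steps recover every transition matrix at the optimal rate in spectral norm.

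*Keywords*: Endogenous switching; High-dimensional time series; Minimax rate; Nuclear norm; Time-varying coefficients; Tucker decomposition.

## 1 Introduction

The dynamics of large economic and biological systems seldom stay fixed over a sample. A standard description is the time-varying vector autoregressive (VAR) model
$$
y_t=A_ty_{t-1}+\epsilon_t,\qquad 1\le t\le T, \tag{1}
$$
where $y_t\in\mathbb R^N$ is observed and the $A_t$s are unknown. It has $N^2T$ parameters for about $NT$ observed numbers. The usual remedies are smoothness in $t$ (Dahlhaus, 1997; Ding et al., 2017), random-walk evolution (Primiceri, 2005), infrequent breaks (Safikhani and Shojaie, 2022), Markov switching (Hamilton, 1989) and threshold switching (Tsay, 1998). Each specifies in advance how the matrices at different dates are related, and each has its own estimator.

A different remedy was suggested by Wang et al. (2022). They stacked the lag matrices of a constant-coefficient VAR into a tensor and imposed low multilinear ranks. In their closing section, they noted that $A_1,\dots,A_T$ in (1) can be stacked in the same way. Ranks $(r_1,r_2,r_3)$ then leave
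$$
d=r_1r_2r_3+(N-r_1)r_1+(N-r_2)r_2+(T-r_3)r_3 \tag{2}
$$
parameters, which can be far fewer than $NT$. Estimation of this model was left for future research.

However, a parameter count does not show that the model can be learned. Each $A_t$ is seen once, along the single direction $y_{t-1}$, and the law of that direction depends on all the earlier unknown matrices. Neighboring dates need not resemble each other. Moreover, the restricted eigenvalue on which high-dimensional VAR theory rests (Negahban and Wainwright, 2011; Basu and Michailidis, 2015) is exactly zero here at every sample size; see Remark 1.

In the literature, low-rank time variation has been used in Bayesian models (Chan et al., 2020; Luo and Griffin, 2025) and in factorization algorithms (Harris et al., 2021; Chen et al., 2022). To our knowledge, these works give no statistical error bounds. The closest theory is that of Modi et al. (2024), who study several linear systems whose transition matrices share a basis. Their bound matches the parameter count up to logarithmic factors. It concerns a solution of a nonconvex problem and needs a nonsingular sample covariance matrix for each system, so each matrix must stay in force for at least $N$ steps. They leave open a bound on the largest error across systems. For independent multi-task regression, the nuclear norm theory of Rohde and Tsybakov (2011) likewise needs as many observations per task as predictors. Boursier et al. (2022) remove this requirement at the price of an extra factor of the dimension.

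This paper treats the case in which each matrix is in force for one step. The main results are as follows.

- **(a)** The minimax total squared error for model (1) is of order $\min\{d,\,T\min(r_1,r_2)\}$. If only the temporal rank $r$ is restricted, a semidefinite program attains the optimal order $\min\{r(N^2+T),NT\}$. Hence the error per series and date can vanish if and only if $r\ll N$ and $rN\ll T$.
- **(b)** When $T\le N^2$, knowing the states that drive the coefficients does not improve the minimax rate. One estimator, which ignores the order of the dates, is optimal for several classical models at once.
- **(c)** The estimator remains accurate when the coefficients are arbitrary functions of the entire innovation sequence. No instrument, switching model or mixing condition is used.
- **(d)** If the temporal factors are strong, all $T$ matrices can be estimated simultaneously in spectral norm at the optimal rate $\sqrt{N/T}+\sqrt{\log T/N}$. For $T\log T\le N^2$, this is the rate for one constant matrix.

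The main technical step is a curvature inequality that replaces the restricted eigenvalue condition (Lemma 2). Like the corresponding inequalities for matrix completion (Negahban and Wainwright, 2012; Klopp, 2014), it uses a boundedness constraint, peeling and a net obtained from Sudakov's inequality. Here the design can inflate a squared approximation error by a factor of $N$, so a bound on the net does not extend by continuity. Instead, each net point serves as a test direction for its whole cell, and Gaussian isoperimetry is applied to the minimum over that cell.

Section 2 describes the model. Section 3 presents the convex estimator and the minimax rates. Section 4 allows the coefficients to depend on the innovations, and Section 5 treats rank selection and estimation at individual dates. Section 6 concludes. The proofs are in the Appendix.

## 2 Multilinear low-rank time-varying vector autoregression

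### 2.1 Tensor notation

For a matrix, $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\sigma_j(\cdot)$ denote the Frobenius norm, spectral norm, nuclear norm and $j$th largest singular value. A tensor $\mathcal B$ with slices $B_1,\dots,B_T$ has the matricizations
$$
\mathcal B_{(1)}=(B_1,\dots,B_T),\quad \mathcal B_{(2)}=(B_1',\dots,B_T'),\quad \mathcal B_{(3)}=(\operatorname{vec}B_1,\dots,\operatorname{vec}B_T)'.
$$
Their ranks are the multilinear ranks of $\mathcal B$. The third, $\operatorname{rank}_3(\mathcal B)$, is the *temporal rank*. It is the dimension of the space spanned by the slices. We write
$$
\|\mathcal B\|_{\rm F}^2=\sum_t\|B_t\|_{\rm F}^2,\qquad \|\mathcal B\|_*=\|\mathcal B_{(3)}\|_*,\qquad \|\mathcal B\|_{\rm op}=\|\mathcal B_{(3)}\|_{\rm op}.
$$
Positive constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on the quantities $K,\kappa,\rho,\gamma,\alpha,k$ appearing in the relevant statement.

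### 2.2 The model

We allow $P$ lags. With $x_t=(y_{t-1}',\dots,y_{t-P}')'$ and $A_t\in\mathbb R^{N\times NP}$, let
$$
y_t=A_tx_t+\epsilon_t,\qquad 1\le t\le T. \tag{3}
$$
The transition tensor $\mathcal A$ has slices $A_t$, and the data are $y=(y_{1-P}',\dots,y_T')'$. For a tensor $\mathcal B$ of the same size, let $L_{\mathcal B}$ be the banded matrix that maps $y$ to $(B_tx_t)_{1\le t\le T}$. Define
$$
\|\mathcal B\|_{\rm L}=\|L_{\mathcal B}\|_{\rm op},\qquad \|\mathcal B\|_x^2=\|L_{\mathcal B}y\|_2^2=\sum_{t=1}^T\|B_tx_t\|_2^2,\qquad D=T+N^2P.
$$
Note that $\|L_{\mathcal B}\|_{\rm F}=\|\mathcal B\|_{\rm F}$. When $P=1$, we have $\|\mathcal B\|_{\rm L}=\max_t\|B_t\|_{\rm op}$.

**Assumption 1.** The tensor $\mathcal A$ is nonrandom, and $x_1,\epsilon_1,\dots,\epsilon_T$ are independent centered Gaussian vectors. For some $K,\kappa\ge1$, it holds that $\|\mathcal A\|_{\rm L}\le K$ and $\kappa^{-1}I\le\operatorname{var}(y)\le\kappa I$.

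The last condition is the time-varying form of the spectral density bounds of Basu and Michailidis (2015). It holds, for example, if $\|\mathcal A\|_{\rm L}\le\rho<1$ and the covariance matrices of $x_1$ and the $\epsilon_t$s have eigenvalues bounded away from zero and infinity. These covariance matrices are unknown and may change at every date. Random coefficients that are independent of $x_1$ and the innovations are covered by conditioning.

By the *standard setting* we mean model (1) with $\max_t\|A_t\|_{\rm op}\le1/2$ and independent $N(0,I_N)$ vectors $y_0,\epsilon_1,\dots,\epsilon_T$. It satisfies Assumption 1 with $K=1$ and $\kappa=4$. In addition, $I\le\operatorname{var}(y_t)\le\frac43I$ for every $t$.

### 2.3 Connections with other time-varying models

Temporal rank at most $r$ means that $A_t=\sum_{j=1}^rw_{tj}B_j$, with unknown matrices $B_j$ and unknown weights $w_{tj}$. A model with $r$ regimes has this form, whether the regimes come from breaks, seasons, a Markov chain or a threshold rule. A smooth transition between two regimes has temporal rank two for any transition function. A functional-coefficient model $A_t=F(s_t)$ has approximately low temporal rank if $F$ is continuous and the state $s_t$ is bounded and low-dimensional. The state may be unobserved and may jump arbitrarily. Local stationarity is the case $s_t=t/T$.

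**Remark 1.** Let $P=1$ and $N\ge2$. Choose a unit vector $v_t\in\operatorname{span}(e_1,e_2)$ orthogonal to $y_{t-1}$, and set $\Delta_t=e_1v_t'$. The resulting tensor has temporal rank at most two, with $\|\Delta\|_{\rm F}^2=T$ and $\|\Delta\|_x=0$. Thus no restricted isometry or restricted eigenvalue condition holds.

## 3 Time series modeling with exogenous coefficients

### 3.1 Temporal nuclear norm estimation

We define the temporal nuclear norm estimator by
$$
\widehat{\mathcal A}\in\mathop{\arg\min}_{\|\mathcal B\|_{\rm L}\le K}\Big\{\sum_{t=1}^T\|y_t-B_tx_t\|_2^2+\lambda\|\mathcal B\|_*\Big\}. \tag{4}
$$
This is a semidefinite program of polynomial size. It requires neither a rank nor an initial value.

**Theorem 1.** *Suppose that Assumption 1 holds, $P\le N$, and $\lambda\ge C\sqrt D$ for a sufficiently large $C$. With probability at least $1-2\exp(-D^{1/3})$,*
$$
\|\widehat{\mathcal A}-\mathcal A\|_{\rm F}^2+\|\widehat{\mathcal A}-\mathcal A\|_x^2\lesssim\inf_{\|\mathcal B\|_{\rm L}\le K}\big\{\|\mathcal B-\mathcal A\|_{\rm F}^2+\|\mathcal B-\mathcal A\|_x^2+\lambda^2\operatorname{rank}_3(\mathcal B)\big\}.
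$$
*Moreover,*
$$
\mathbb E\|\widehat{\mathcal A}-\mathcal A\|_{\rm F}^2\lesssim1+\inf_{\|\mathcal B\|_{\rm L}\le K}\big\{\|\mathcal B-\mathcal A\|_{\rm F}^2+\lambda^2\operatorname{rank}_3(\mathcal B)\big\}. \tag{5}
$$

If $\mathcal A$ has temporal rank $r\ge1$ and $\lambda\asymp\sqrt D$, the estimation and in-sample prediction errors are $O(r(T+N^2P))$. There is no condition on the sample size or on the singular values of $\mathcal A_{(3)}$. The theorem also applies when the rank is only approximately low.

### 3.2 Minimax rates

Let $\Theta(r_1,r_2,r_3)$ be the set of $N\times N\times T$ tensors with $\max_t\|A_t\|_{\rm op}\le1/2$ and multilinear ranks at most $(r_1,r_2,r_3)$. We take positive integers $r_1,r_2\le N$ and $r_3\le T$, each at most the product of the other two. The ranks of every nonzero tensor satisfy these relations.

**Theorem 2.** *In the standard setting, with $d$ defined by (2),*
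$$
\inf_{\check{\mathcal A}}\ \sup_{\mathcal A\in\Theta(r_1,r_2,r_3)}\mathbb E\|\check{\mathcal A}-\mathcal A\|_{\rm F}^2\asymp\min\{d,\ T\min(r_1,r_2)\},
$$
*where the infimum is over all estimators. In particular, the minimax risk over $\Theta(N,N,r)$ is of order $\min\{r(N^2+T),NT\}$, and estimator (4) attains it with $\lambda\asymp\sqrt D$.*

Thus the count (2) gives the exact order of the risk, until it exceeds the risk of the zero estimator.

The term $rN^2$ is the cost of learning the basis matrices, and $rT$ is the cost of learning their weights. For $T\le N^2$ the first term dominates, which has the following consequence. Write
$$
\mathcal R(\check{\mathcal A})=(NT)^{-1}\|\check{\mathcal A}-\mathcal A\|_{\rm F}^2
$$
for the squared error per series and date.

**Corollary 1.** *Consider the standard setting with $N\le T\le N^2$, $K=1$ and $\lambda=CN$ for a sufficiently large $C$. Let $A_t=F(s_t)$, where $F$ and the nonrandom states $s_t$ are unknown. The supremum of $\mathbb E\mathcal R(\widehat{\mathcal A})$ over $F$ and the states has the following order.*

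1. *It is $rN/T$ if $s_t\in\{1,\dots,r\}$, or if $s_t\in\mathbb R^r$ and $F$ is linear, where $r\le T/N$.*
2. *It is $(N/T)^{2\alpha/(2\alpha+k)}$ if $s_t\in[0,1]^k$ and, for some $0<\alpha\le1$,*
$$
\|F(s)\|_{\rm op}\le1/2,\qquad\|F(s)-F(u)\|_{\rm op}\le\|s-u\|_\infty^\alpha\quad\text{for all }s,u. \tag{6}
$$

*In each case, no estimator has a maximal risk of smaller order, even if it is given $s_1,\dots,s_T$.*

**Remark 2.** The same value of $\lambda$ serves all these classes, and the estimator is not told $r$, $k$ or $\alpha$. The restriction $T\lesssim N^2$ cannot be removed. For linear $F$ and known states, $\mathcal A$ lies in a known space of dimension at most $rN^2$, and the net argument in the proof of Theorem 2 gives total risk $O(rN^2)$. With unknown states and $r\le N$, the risk is at least of order $rT$.

## 4 Time series modeling with endogenous coefficients

In a threshold model, $A_t$ depends on past observations. Under endogenous switching it may also depend on $\epsilon_t$ (Kim et al., 2008), or be determined jointly with $y_t$; see Duffy and Mavroeidis (2026). The process is then generally non-Gaussian, and least squares can be biased even when the regimes are observed. We cover these forms of dependence together by proving a bound that holds for all coefficient paths on one draw of the innovations.

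**Assumption 2.** The vectors $\epsilon_0=y_0,\epsilon_1,\dots,\epsilon_T$ are independent and centered Gaussian, with $\kappa^{-1}I\le\operatorname{var}(\epsilon_t)\le\kappa I$. The set $\mathbb A$ is a nonrandom family of tensors with $\max_t\|A_t\|_{\rm op}\le\rho<1$. For some $H\ge T$, it contains an $N^{-1/2}$-net in the norm $\|\cdot\|_{\rm L}$ with at most $e^H$ elements.

**Theorem 3.** *Suppose that Assumption 2 holds and $\log T\le N$. Take $K=1$ and $\lambda^2\ge C\{N^2+H\log(eN)\}$ for a sufficiently large $C$. There is an event, determined by $\epsilon_0,\dots,\epsilon_T$ and of probability at least $1-e^{-N}-e^{-T}$, on which the following holds. For every $\mathcal A\in\mathbb A$, estimator (4) computed from the trajectory (1) satisfies*
$$
\|\widehat{\mathcal A}-\mathcal A\|_{\rm F}^2\lesssim\inf_{\|\mathcal B\|_{\rm L}\le1}\Big\{N\sum_{t=1}^T\|B_t-A_t\|_{\rm op}^2+\lambda^2\operatorname{rank}_3(\mathcal B)\Big\}.
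$$

The path may therefore be selected after all the innovations have been seen. The estimator uses no information about $\mathbb A$ other than $\lambda$.

**Corollary 2.** *Let $\ell=\log(eN)$ and $\log T\le N$. Let the innovations be as in Assumption 2, and let $\mathcal A$ be any function of them with $\max_t\|A_t\|_{\rm op}\le\rho<1$. In each case below, for a suitable nonrandom $\lambda$, the stated bound holds with probability at least $1-e^{-N}-e^{-T}$.*

| Restriction on the coefficients | Bound on $\mathcal R(\widehat{\mathcal A})$, up to a constant |
|---|---|
| (i) Each $A_t$ is one of $r$ nonrandom matrices | $rN/T+r\ell\log(er)/N$ |
| (ii) Each $A_t$ lies in a nonrandom $r$-dimensional space | $rN/T+r^2\ell^2/N$ |
| (iii) $A_t=F(s_t)$ for a nonrandom $F$ satisfying (6), and $N\le T\le N^2/\ell^2$ | $(N/T)^{2\alpha/(2\alpha+k)}$ |
| (iv) $\operatorname{rank}_3(\mathcal A)\le r$, with no other restriction | $r^2\ell^2(N/T+1/N)$ |

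The matrices in (i), the space in (ii) and the function in (iii) are unknown. By Corollary 1, bound (iii) is optimal. So are (i) and (ii) whenever their first term dominates and is at most one. In these ranges, hidden and adversarial states give the same rate as observed and exogenous ones. The reason is that the choice of a state carries little information compared with the $N$ coordinates observed at each date.

## 5 Rank selection and estimation at each date

The preceding bounds are averages over time. A bound for every date needs a further condition, since a basis matrix that is active only once cannot be estimated. We use the analogue of the strong factor condition of Bai (2003), and take $P=1$.

**Assumption 3.** The temporal rank of $\mathcal A$ is $r$, and $\sigma_r^2(\mathcal A_{(3)})\ge\gamma NT$ for a constant $\gamma>0$.

Since $\|\mathcal A\|_{\rm F}^2\le K^2NT$, this implies $r\le K^2/\gamma$. The following procedure starts from (4) and makes one sweep of alternating least squares, the type of iteration used by Wang et al. (2022).

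**Algorithm 1.**

1. Compute $\widehat{\mathcal A}$ with $\lambda=C\sqrt D$. Let $\widehat r$ be the number of singular values of $\widehat{\mathcal A}_{(3)}$ above $\sqrt{\gamma NT}/2$.
2. Multiply the matrix of its top $\widehat r$ left singular vectors by $\sqrt T$. Let $\widehat w_t$ be the projection of the $t$th row onto the Euclidean ball of radius $K/\sqrt\gamma$.
3. Obtain $\widehat B_1,\dots,\widehat B_{\widehat r}$ by minimizing $\sum_t\|y_t-\sum_j\widehat w_{tj}B_jy_{t-1}\|_2^2$.
4. For each $t$, obtain $\widetilde w_t$ by minimizing $\|y_t-\sum_jw_j\widehat B_jy_{t-1}\|_2^2$ over $w$. Return $\widetilde A_t=\sum_j\widetilde w_{tj}\widehat B_j$.

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold with $P=1$, and that $T\ge CN$ and $N\ge C\log T$ for a sufficiently large $C$. With probability $1-O(1/T)$, we have $\widehat r=r$ and*
$$
\max_{1\le t\le T}\|\widetilde A_t-A_t\|_{\rm op}\lesssim\sqrt{\frac NT}+\sqrt{\frac{\log T}N}. \tag{7}
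$$
*Conversely, consider the standard setting with $r=1$ and $\gamma\le1/64$. For every estimator, there is a tensor satisfying Assumption 3 under which the maximal error is at least a constant multiple of the right side of (7), with probability bounded away from zero.*

**Remark 3.** There is no loss at a break or at the end of the sample. In particular, with high probability the forecast $\widetilde A_Ty_T$ satisfies
$$
N^{-1}\|\widetilde A_Ty_T-A_{T+1}y_T\|_2^2\lesssim N/T+\log T/N+\|A_{T+1}-A_T\|_{\rm op}^2 .
$$
Only the next increment of the coefficients enters, however irregular their past has been.

## 6 Conclusion and discussion

Low temporal rank alone makes a stable time-varying VAR estimable from one trajectory, at the rate given by its parameter count. The size of the cross-section does the work usually assigned to smoothness. Once the basis matrices are approximately known, the $N$ coordinates of one observation determine the few weights in force at that date.

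Three questions remain. First, by Theorems 1 and 2, either (4) or the zero estimator is minimax over $\Theta(r_1,r_2,r_3)$ whenever $T\gtrsim N^2$ or $r_1r_2\gtrsim N^2$. In the remaining range our optimal estimator searches a net, and we do not know whether a polynomial-time method can match it. Second, we do not know whether the additional factors of $r$ and $\ell$ in Corollary 2 are necessary. Third, the proofs use Gaussian innovations and a bounded covariance matrix. Heavy tails, unit roots and pervasive factors in the innovations would need further arguments.

## Appendix A: Proofs of Theorems 1–4

The proofs use the five lemmas of Appendix C and the following standard facts; see Vershynin (2018) for the first three. Here $z$ is centered Gaussian with $\operatorname{var}(z)\le\kappa I$, and $g$ is standard Gaussian.

- **(F1) Isoperimetry.** If $\mathbb P(z\in E)\ge1/2$, then $\mathbb P\{\operatorname{dist}(z,E)\ge u\}\le e^{-u^2/(2\kappa)}$.
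- **(F2) Hanson–Wright inequality.** $\mathbb P(|z'Mz-\mathbb Ez'Mz|\ge u)\le2\exp\{-c\min(u^2/\|M\|_{\rm F}^2,\ u/\|M\|_{\rm op})\}$.
- **(F3) Sudakov's inequality.** A $u$-separated subset of a set $V$ has log-cardinality at most $Cu^{-2}(\mathbb E\sup_{v\in V}\langle g,v\rangle)^2$.
- **(F4) Convex comparison.** $\mathbb E\Phi(z)\le\mathbb E\Phi(\sqrt\kappa g)$ for convex $\Phi$. This follows from Jensen's inequality, since $\sqrt\kappa g$ is distributed as $z$ plus an independent centered Gaussian vector.

Throughout, $\mathcal Z$ is the tensor with slices $\epsilon_tx_t'$.

### Proof of Theorem 1

By (3), $(\epsilon_t)_{1\le t\le T}=Jy$ for a nonrandom matrix $J$ with $\|J\|_{\rm op}\le1+K$. Also $\mathbb E\mathcal Z=0$. Lemma 1 and Markov's inequality give $\|\mathcal Z\|_{\rm op}\le\lambda/4$ with probability at least $1-\exp(-D^{1/3})$. The conclusion of Lemma 2 holds with probability at least $1-e^{-D}$. On both events, Lemma 3 and the triangle inequality give the first assertion.

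For a nonrandom $\mathcal B$, we have $\mathbb E\|\mathcal B-\mathcal A\|_x^2\le\kappa\|\mathcal B-\mathcal A\|_{\rm F}^2$. On the exceptional event, use
$$
\|\widehat{\mathcal A}-\mathcal A\|_{\rm F}^2\le NT\|\widehat{\mathcal A}-\mathcal A\|_{\rm L}^2\le4K^2NT. \tag{8}
$$
That event contributes at most $8K^2D^2\exp(-D^{1/3})\lesssim1$ to the expectation. This proves (5). ∎

### Proof of Theorem 2

Write $\Theta=\Theta(r_1,r_2,r_3)$, $m=\min(r_1,r_2)$ and $\bar d=r_1r_2r_3+Nr_1+Nr_2+Tr_3$. Since $r_i^2\le r_1r_2r_3$, we have $d\le\bar d\le4d$.

*Upper bound.* Every slice has rank at most $m$, so the zero estimator has loss at most $Tm/4$. It remains to construct an estimator with risk $O(d)$. Let $\mathcal N$ be a maximal $\sqrt d$-separated subset of $\Theta$ in Frobenius norm. Let $\check{\mathcal A}$ minimize the residual sum of squares over $\mathcal N$.

By Lemma 2 of Rauhut et al. (2017), the tensors with unit Frobenius norm and ranks at most $(r_1,r_2,r_3)$ have a $u$-net of size at most $(12/u)^{\bar d}$, for $0<u\le1$. A difference of two elements of $\Theta$ has ranks at most $(2r_1,2r_2,2r_3)$. Applying the bound to these ranks and discretizing the radius gives
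$$
\#\{\mathcal B\in\mathcal N:\|\mathcal B-\mathcal A\|_{\rm F}\le R\}\le(CR/\sqrt d)^{Cd},\qquad R\ge\sqrt d. \tag{9}
$$

With $\Delta=\mathcal B-\mathcal A$, the estimator minimizes
$$
Q(\mathcal B)=\sum_t\|y_t-B_tx_t\|_2^2-\sum_t\|\epsilon_t\|_2^2=y'(L_\Delta'L_\Delta-2J'L_\Delta)y.
$$
The matrix of this form has spectral norm $O(1)$ and Frobenius norm $O(\|\Delta\|_{\rm F})$. The mean of the form lies between $\|\Delta\|_{\rm F}^2$ and $\frac43\|\Delta\|_{\rm F}^2$.

Choose $\mathcal B_0\in\mathcal N$ within distance $\sqrt d$ of $\mathcal A$, and let $R^2\ge6d$. By (F2),
$$
\mathbb P\{Q(\mathcal B_0)\ge R^2/2\}\le2e^{-cR^2},\qquad \mathbb P\{Q(\mathcal B)\le R^2/2\}\le2e^{-c\|\Delta\|_{\rm F}^2}\quad\text{if }\|\Delta\|_{\rm F}\ge R.
$$
Sum the second bound over the shells $2^jR\le\|\Delta\|_{\rm F}<2^{j+1}R$, using (9). This yields $\mathbb P(\|\check{\mathcal A}-\mathcal A\|_{\rm F}\ge R)\le Ce^{-cR^2}$ for all $R\ge C\sqrt d$. Integration gives risk $O(d)$.

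*Lower bound.* Apply Lemma 4(i) with $\beta=0$ and $a=1/2$. Its tensors have ranks at most $(\min(p,bq),\min(q,bp),b)$. They belong to $\Theta$ for each of the choices
$$
(b,p,q)=(r_3,r_1,r_2),\qquad(\lfloor r_1/m\rfloor,N,m),\qquad(\lfloor r_2/m\rfloor,m,N),
$$
because $\max(r_1,r_2)\le mr_3$. The resulting lower bounds have orders $\min(r_1r_2r_3,Tm)$, $\min(Nr_1,Tm)$ and $\min(Nr_2,Tm)$. The tensors of Lemma 4(ii) with $p=\min(r_3,m)$ also belong to $\Theta$, and give $\min(Tr_3,Tm)$. The largest of these four quantities is at least $\min(\bar d,Tm)/4$.

Finally, $\bar d\asymp r(N^2+T)$ for $\Theta(N,N,r)$. The assertion about estimator (4) follows from (5) and (8). ∎

### Proof of Theorem 3

We compare the observed trajectory with one that has a coefficient path from the net and slightly different innovations.

*Step 1: the event.* Let $\mathbb A^\circ$ be the net in Assumption 2, and fix $\mathcal A^\circ\in\mathbb A^\circ$. The model with this nonrandom path satisfies Assumption 1 with $K=1$ and with $4\kappa/(1-\rho)^2$ in place of $\kappa$. Let $E(\mathcal A^\circ)$ be the set of sequences $\epsilon^\circ=(\epsilon^\circ_0,\dots,\epsilon^\circ_T)$ for which the trajectory $y^\circ$ generated by $\mathcal A^\circ$ and $\epsilon^\circ$ has three properties:

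- it satisfies the conclusion of Lemma 2;
- the tensor with slices $\epsilon_t^\circ y_{t-1}^{\circ\prime}$ has $\|\cdot\|_{\rm op}$ at most $C\sqrt D$;
- it is regular in the sense of Lemma 5.

By Lemmas 1, 2 and 5, this set has probability at least $1-e^{-2}-0.1-0.1>1/2$ for a suitable $C$. By (F1), the actual sequence $\epsilon$ is at distance less than $2\sqrt{\kappa H}$ from it, except with probability $e^{-2H}$.

We work on the event that this holds for every $\mathcal A^\circ\in\mathbb A^\circ$ and that $\epsilon$ is regular. Its probability is at least $1-e^{-H}-e^{-N}$. The rest of the proof is deterministic.

*Step 2: comparison of trajectories.* Let $\mathcal A\in\mathbb A$ be arbitrary. Choose $\mathcal A^\circ\in\mathbb A^\circ$ with $\max_t\|A_t-A_t^\circ\|_{\rm op}\le N^{-1/2}$. Then choose $\epsilon^\circ\in E(\mathcal A^\circ)$ such that $h_t=\epsilon_t-\epsilon_t^\circ$ satisfies $\sum_t\|h_t\|_2^2\le4\kappa H$.

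Regularity and $\log T\le N$ give $\|\epsilon_t\|_2+\|y_t^\circ\|_2\lesssim\sqrt N$ for all $t$. The two recursions then give the same bound for $y_t$ and $\epsilon_t^\circ$. The differences $\delta_t=y_t-y_t^\circ$ obey $\delta_0=h_0$ and
$$
\delta_t=A_t\delta_{t-1}+(A_t-A_t^\circ)y_{t-1}^\circ+h_t.
$$
The middle term has norm $O(1)$. Since $\|A_t\|_{\rm op}\le\rho<1$ and $T\le H$, we obtain
$$
\sum_t(\|\delta_t\|_2^2+\|h_t\|_2^2)\lesssim H,\qquad\max_t(\|\delta_t\|_2^2+\|h_t\|_2^2)\lesssim N. \tag{10}
$$

*Step 3: deviation bound.* For any vectors $z_t,v_t$ and any matrix $B$ with $\|B\|_{\rm F}=1$,
$$
\sum_t(z_t'Bv_t)^2\le\sum_t\|v_t\|_2^2\|B'z_t\|_2^2\le\Big\|\sum_t\|v_t\|_2^2z_tz_t'\Big\|_{\rm op}.
$$
The right side therefore bounds $\|\cdot\|_{\rm op}^2$ for the tensor with slices $z_tv_t'$, and also for the tensor with slices $v_tz_t'$. Suppose that $(z_t)$ is regular and $(v_t)$ satisfies the bounds in (10). Then Lemma 5(a), with $a_t=\|v_t\|_2^2/(CN)$, bounds the right side by $C\{N^2+H\log(eN)\}$.

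Apply this to the last two terms of
$$
\epsilon_ty_{t-1}'=\epsilon_t^\circ y_{t-1}^{\circ\prime}+\epsilon_t\delta_{t-1}'+h_ty_{t-1}^{\circ\prime}.
$$
The first term is controlled by Step 1. Hence $\|\mathcal Z\|_{\rm op}\le\lambda/4$.

*Step 4: curvature.* If $\|\Delta\|_{\rm L}\le2$, then $\|L_\Delta y^\circ\|_2\le\|\Delta\|_x+C\sqrt H$ by (10). The first property in Step 1 gives
$$
\|\Delta\|_{\rm F}^2\le C_1(\|\Delta\|_x^2+\sqrt D\|\Delta\|_*+H).
$$
If $\|\Delta\|_{\rm F}^2\ge2C_1H$, the last term can be absorbed into the left side. Otherwise, $\|\Delta\|_{\rm F}^2\le\sqrt{2C_1H}\,\|\Delta\|_*$. In both cases $\|\Delta\|_{\rm F}^2\lesssim\|\Delta\|_x^2+\lambda\|\Delta\|_*$.

Lemma 3 now applies. Since $\max_t\|y_t\|_2^2\lesssim N$, both $\|\mathcal B-\mathcal A\|_x^2$ and $\|\mathcal B-\mathcal A\|_{\rm F}^2$ are at most $CN\sum_t\|B_t-A_t\|_{\rm op}^2$. The result follows. ∎

### Proof of Theorem 4

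Write $A_t=\sum_{j=1}^rw_{tj}B_j$, where $W=(w_{tj})$ is $\sqrt T$ times the matrix of left singular vectors of $\mathcal A_{(3)}$. Then $T^{-1}\sum_tw_tw_t'=I_r$ and $B_j=T^{-1}\sum_tw_{tj}A_t$, so $\|B_j\|_{\rm op}\le K$. Assumption 3 states that
$$
\Big\|\sum_jv_jB_j\Big\|_{\rm F}^2\ge\gamma N\|v\|_2^2\qquad\text{for all }v\in\mathbb R^r. \tag{11}
$$
Taking $v=w_t$ gives $\|w_t\|_2\le K/\sqrt\gamma$. Recall that $r\lesssim1$. Put $\tau^2=N/T+1/N$, which is small by hypothesis. Each event used below has probability $1-O(1/T)$.

*Step 1: initial weights.* Theorem 1 gives $\|\widehat{\mathcal A}-\mathcal A\|_{\rm F}\lesssim\tau\sqrt{NT}$. Weyl's inequality then yields $\widehat r=r$.

By Theorem 3 of Yu et al. (2015), perturbing a rank-$r$ matrix by $E$ moves its top $r$ left singular vectors, up to an orthogonal transformation, by at most $2^{3/2}(2\sigma_1+\|E\|_{\rm op})\|E\|_{\rm F}/\sigma_r^2$ in Frobenius norm. Here this is $O(\tau)$. A common orthogonal transformation of the $\widehat w_t$s does not change the output of Algorithm 1, so we may take it to be the identity. Projection onto a ball containing $w_t$ cannot increase the distance to $w_t$. Hence $a_t=\|\widehat w_t-w_t\|_2$ satisfies
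$$
\max_ta_t\lesssim1,\qquad\sum_ta_t^2\lesssim\tau^2T.
$$

Assume that $(x_t)$ and $(\epsilon_t)$ are regular. Lemma 5(b), the Cauchy–Schwarz inequality and $N\le\tau T$ give
$$
\Big\|\sum_tc_tx_tx_t'\Big\|_{\rm op}+\Big\|\sum_tc_t\epsilon_tx_t'\Big\|_{\rm op}\lesssim\tau T\qquad\text{whenever }|c_t|\lesssim a_t. \tag{12}
$$
The numbers $c_t$ may depend on the data.

*Step 2: basis matrices.* Let $B=(B_1,\dots,B_r)$, $z_t=w_t\otimes x_t$ and $\widehat z_t=\widehat w_t\otimes x_t$. Then $y_t=Bz_t+\epsilon_t$ and $\mathbb E\sum_tz_tz_t'\ge(T/\kappa)I$.

For fixed unit vectors $u$ and $v$, the sums $\sum_t(u'z_t)(v'z_t)$ and $\sum_t(u'\epsilon_t)(v'z_t)$ are quadratic forms in $y$. Their matrices have spectral norm $O(1)$ and rank at most $T$. Applying (F2) on $1/4$-nets of the unit spheres gives
$$
\Big\|\sum_t(z_tz_t'-\mathbb Ez_tz_t')\Big\|_{\rm op}+\Big\|\sum_t\epsilon_tz_t'\Big\|_{\rm op}\lesssim\sqrt{NT}\le\tau T.
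$$
Every $N\times N$ block of $\sum_t(\widehat z_t\widehat z_t'-z_tz_t')$, of $\sum_t(z_t-\widehat z_t)\widehat z_t'$ and of $\sum_t\epsilon_t(\widehat z_t-z_t)'$ is covered by (12). Therefore $\sum_t\widehat z_t\widehat z_t'\ge\{T/(2\kappa)\}I$, and
$$
\widehat B-B=\Big\{\sum_t\epsilon_t\widehat z_t'+B\sum_t(z_t-\widehat z_t)\widehat z_t'\Big\}\Big(\sum_t\widehat z_t\widehat z_t'\Big)^{-1}
$$
has spectral norm $O(\tau)$.

*Step 3: individual dates.* Let $M_t=(B_1x_t,\dots,B_rx_t)$, and define $\widehat M_t$ likewise. By regularity, $x_t$, $\epsilon_t$ and $M_t$ have norms $O(\sqrt N)$. Also $\|\widehat M_t-M_t\|_{\rm op}\lesssim\tau\sqrt N$.

We have $\mathbb EM_t'\epsilon_t=0$, and (11) gives $\mathbb EM_t'M_t\ge(\gamma N/\kappa)I$. The entries of $M_t'M_t$ and $M_t'\epsilon_t$ are quadratic forms of spectral norm $O(1)$ and rank at most $N$. By (F2), they are within $C\sqrt{N\log T}$ of their means, simultaneously in $t$. Thus $\widehat M_t'\widehat M_t\ge cNI$, and
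$$
\widetilde w_t-w_t=(\widehat M_t'\widehat M_t)^{-1}\{M_t'\epsilon_t+(\widehat M_t-M_t)'\epsilon_t+\widehat M_t'(M_t-\widehat M_t)w_t\}
$$
has norm $O(\sqrt{\log T/N}+\tau)$. Bound (7) follows from
$$
\widetilde A_t-A_t=\sum_j(\widetilde w_{tj}-w_{tj})\widehat B_j+\sum_jw_{tj}(\widehat B_j-B_j).
$$

*Step 4: lower bound.* Apply Lemma 4(i) with $b=1$, $p=q=N$, $\beta=1/4$ and $a=1/8$. These constant paths satisfy Assumption 3 with $r=1$ and $\gamma=1/64$. A total squared error of at least $cN^2$ forces a spectral norm error of at least $\sqrt{cN/T}$ at some date.

Next consider the $T$ paths $A_t=(1/4+\delta1\{t=s\})I_N$, indexed by $1\le s\le T$, with $\delta^2=c\log T/N$. They also satisfy the assumptions, and their mutual distance in $\|\cdot\|_{\rm L}$ is $\delta$. By (15) below, their Kullback–Leibler divergences are at most $4N\delta^2/3$. For small $c$, Fano's inequality gives error at least $\delta/2$ with probability bounded away from zero. Taking the larger of the two bounds completes the proof. ∎

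## Appendix B: Proofs of Corollaries 1 and 2

### Proof of Corollary 1

Here $D\asymp N^2$. In case 1 the temporal rank is at most $r$, so (5) gives the upper bound. For the lower bound, apply Lemma 4(i) with $b=r$, $p=q=N$, $\beta=0$ and $a=1/2$. The states are the block labels, or the corresponding coordinate vectors. They are the same for all tensors in that lemma, so revealing them gives no information.

In case 2, let $m=\lfloor(T/N)^{1/(2\alpha+k)}\rfloor$. Divide $[0,1]^k$ into $m^k$ equal cubes with centers $u_j$. Set $B_t=F(u_j)$ when $s_t$ lies in cube $j$. By (5), the total risk is at most a constant times
$$
NTm^{-2\alpha}+m^kN^2\asymp NT(N/T)^{2\alpha/(2\alpha+k)}.
$$

For the lower bound, apply Lemma 4(i) with $b=m^k$, $p=q=N$, $\beta=0$ and $a=m^{-\alpha}/4$. Put $s_t=u_j$ on block $j$. Each tensor in the lemma then comes from
$$
F(s)=\sum_j(1-2m\|s-u_j\|_\infty)_+^\alpha S_j.
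$$
At most one summand is nonzero at any point, so $F$ has Hölder constant at most $2a(2m)^\alpha\le1$. The lemma gives a lower bound of order $\min(m^kN^2,NTm^{-2\alpha})$, as required. ∎

### Proof of Corollary 2

We bound $H$ and apply Theorem 3 with $\lambda^2\asymp N^2+H\ell$. A cover of radius $u/2$ with arbitrary centers yields a $u$-net inside the family.

In case (i), there are at most $r^T$ paths, so we may take $H=T\log(er)$.

In case (ii), the unit ball of an $r$-dimensional normed space has a $u$-net of size at most $(3/u)^r$. Hence $H\asymp rT\ell$ suffices.

In case (iii), discretize each state with mesh $N^{-1/(2\alpha)}$. This gives $H\asymp T\ell$, so $\lambda\asymp N$. Use the tensor $\mathcal B$ from the proof of Corollary 1.

In case (iv), we may assume $r\le N^2$. An Auerbach basis for the span of the slices gives $A_t=\sum_jw_{tj}B_j$ with $\|B_j\|_{\rm op}\le1$ and $|w_{tj}|\le1$. Discretize each $B_j$ and each $w_{tj}$ to accuracy $1/(4r\sqrt N)$. This gives $H\asymp r(N^2+T)\ell$.

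In cases (i), (ii) and (iv), take $\mathcal B=\mathcal A$. ∎

## Appendix C: Five lemmas used in the proofs

**Lemma 1** (Deviation bound). *Suppose that Assumption 1 holds and $P\le N$. Let $J$ be any nonrandom matrix, with $Jy=(u_t)_{1\le t\le T}$ and $u_t\in\mathbb R^N$. Let $\mathcal Z_J$ have slices $u_tx_t'-\mathbb Eu_tx_t'$. Then, for $q=D^{1/3}$,*
$$
(\mathbb E\|\mathcal Z_J\|_{\rm op}^q)^{1/q}\lesssim\|J\|_{\rm op}\sqrt D.
$$

*Proof.* Write $|G|_q=(\mathbb E\|G\|_{\rm op}^q)^{1/q}$. For a centered Gaussian matrix $G$, define
$$
\sigma^2=\max(\|\mathbb EGG'\|_{\rm op},\|\mathbb EG'G\|_{\rm op}),\qquad v^2=\|\operatorname{var}(\operatorname{vec}G)\|_{\rm op}.
$$
If both dimensions of $G$ are at most $n$, where $n\ge2$, then $\mathbb E\|G\|_{\rm op}\lesssim\sigma+v(\log n)^{3/2}$ (Bandeira et al., 2023, Corollary 2.2 and Lemma 2.5). The norm is a $v$-Lipschitz function of a standard Gaussian vector, and $(\log D)^3\lesssim q$. Hence, for $n\le D^2$,
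$$
|G|_q\lesssim\sigma+v\sqrt q. \tag{13}
$$

We first use the standard Gaussian decoupling argument. Let $\Psi(y,\tilde y)$ be the bilinear map with slices $(Jy)_t\tilde x_t'$, where $\tilde x_t$ is formed from $\tilde y$. Let $y^*$ be an independent copy of $y$. The vectors $y^\pm=(y\pm y^*)/\sqrt2$ are again independent copies of $y$, and
$$
\Psi(y,y)-\Psi(y^*,y^*)=\Psi(y^+,y^-)+\Psi(y^-,y^+).
$$
Jensen's inequality gives $|\mathcal Z_J|_q\le2|\Psi(y^+,y^-)|_q$. Applying (F4) first to $Jy^+$ and then to $y^-$ gives
$$
|\mathcal Z_J|_q\le2\kappa\|J\|_{\rm op}|G|_q.
$$
Here $G$ has rows $(\xi_t\otimes g_t)'$. The $g_t$s are independent $N(0,I_N)$ vectors, and $\xi_t$ stacks $P$ lags of an independent standard Gaussian sequence.

Let $X$ have rows $\xi_t'$, and let $M$ be block diagonal with blocks $\xi_t$. Thus $\|M\|_{\rm op}=\max_t\|\xi_t\|_2$. Conditionally on $X$,
$$
\mathbb EGG'=N\operatorname{diag}(\|\xi_t\|_2^2),\qquad\mathbb EG'G=X'X\otimes I_N,\qquad v=\|M\|_{\rm op}.
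$$
So (13) gives $|G|_q\lesssim|X|_q+(\sqrt N+\sqrt q)|M|_q$.

Each underlying Gaussian variable occurs at most $P$ times in $X$ and in $M$, so both have $v^2\le P$. Their values of $\sigma^2$ are $\max(T,NP)$ and $NP$, respectively. Two more applications of (13) yield $|G|_q\lesssim\sqrt T+\sqrt P(N+q)$. Finally, $P^3\le N^2P\le D$, so $Pq^2\le D$. ∎

**Lemma 2** (Curvature). *Suppose that Assumption 1 holds and $P\le N$. With probability at least $1-e^{-D}$,*
$$
\|\Delta\|_{\rm F}^2\lesssim\|\Delta\|_x^2+\sqrt D\,\|\Delta\|_*\qquad\text{for all }\Delta\text{ with }\|\Delta\|_{\rm L}\le2K.
$$

*Proof.* Put $\theta=1/(2\kappa^2)$ and $a=1/(16\kappa^{3/2})$. Let $\eta>0$ be a small constant to be chosen. For $R>0$, define
$$
V_R=\{\Delta:\ \|\Delta\|_{\rm L}\le2K,\ \|\Delta\|_{\rm F}=R,\ \sqrt D\|\Delta\|_*\le\eta R^2\}.
$$
A standard Gaussian $T\times N^2P$ matrix has expected spectral norm at most $2\sqrt D$. By duality and (F3), $V_R$ contains a Frobenius $\theta R$-net $\mathcal N_R$ with
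$$
\log|\mathcal N_R|\le C\eta^2R^2/\theta^2. \tag{14}
$$

Fix $\Delta^\circ\in\mathcal N_R$, and define
$$
f(y)=\min\{\|L_\Delta y\|_2:\ \Delta\in V_R,\ \|\Delta-\Delta^\circ\|_{\rm F}\le\theta R\}.
$$
This is a minimum of $2K$-Lipschitz functions, so it is $2K$-Lipschitz.

We now bound the median of $f$ from below. Let $J=L_{\Delta^\circ}$ and $\Gamma=\operatorname{var}(y)$. For every $\Delta$ in the minimum,
$$
\begin{aligned}
\langle L_\Delta y,Jy\rangle&=\operatorname{tr}(J\Gamma J')+\operatorname{tr}\{(L_\Delta-J)\Gamma J'\}+\langle\Delta,\mathcal Z_J\rangle\\
&\ge R^2/\kappa-\kappa\theta R^2-\eta R^2\|\mathcal Z_J\|_{\rm op}/\sqrt D.
\end{aligned}
$$
By Lemma 1 and Markov's inequality, each of the bounds $\|\mathcal Z_J\|_{\rm op}\le C_1\sqrt D$ and $\|Jy\|_2\le2\sqrt\kappa R$ holds with probability at least $3/4$. Take $\eta\le1/(4\kappa C_1)$. When both bounds hold, the inner product is at least $R^2/(4\kappa)$ for all these $\Delta$. The Cauchy–Schwarz inequality then gives $f(y)\ge2aR$.

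Thus $\mathbb P\{f(y)\ge2aR\}\ge1/2$. By (F1) and the Lipschitz property,
$$
\mathbb P\{f(y)<aR\}\le\exp\{-a^2R^2/(8\kappa K^2)\}.
$$
Decrease $\eta$ so that the right side of (14) is at most $a^2R^2/(16\kappa K^2)$. A union bound shows that $\|\Delta\|_x\ge aR$ on all of $V_R$, except with probability $e^{-cR^2}$. With $R_0=C\sqrt D$ and $C$ large, this holds for all $R=2^jR_0$, $j\ge0$, except with probability $e^{-D}$.

On this event, let $\|\Delta\|_{\rm L}\le2K$. If $\|\Delta\|_{\rm F}\le R_0$, then $\|\Delta\|_{\rm F}^2\le R_0\|\Delta\|_*$. Otherwise, choose $R=2^jR_0$ with $R\le\|\Delta\|_{\rm F}<2R$. If $R\Delta/\|\Delta\|_{\rm F}$ belongs to $V_R$, then $\|\Delta\|_x\ge a\|\Delta\|_{\rm F}$. If it does not, then $\sqrt D\|\Delta\|_*>\eta R^2\ge\eta\|\Delta\|_{\rm F}^2/4$. Each case gives the claim. ∎

**Lemma 3** (Deterministic error bound). *Suppose that $\|\mathcal Z\|_{\rm op}\le\lambda/4$, and that $\|\Delta\|_{\rm F}^2\le C_0(\|\Delta\|_x^2+\lambda\|\Delta\|_*)$ whenever $\|\Delta\|_{\rm L}\le2K$. Then, for every $\mathcal B$ with $\|\mathcal B\|_{\rm L}\le K$,*
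$$
\|\widehat{\mathcal A}-\mathcal B\|_{\rm F}^2+\|\widehat{\mathcal A}-\mathcal A\|_x^2\le C\{\|\mathcal B-\mathcal A\|_x^2+\lambda^2\operatorname{rank}_3(\mathcal B)\},
$$
*where $C$ depends only on $C_0$.*

*Proof.* We use the usual decomposition for nuclear norm penalties, as in Negahban and Wainwright (2011). Put $\Delta=\widehat{\mathcal A}-\mathcal B$, $b=\|\mathcal B-\mathcal A\|_x$ and $r=\operatorname{rank}_3(\mathcal B)$. Optimality in (4) gives
$$
\|\widehat{\mathcal A}-\mathcal A\|_x^2\le b^2+2\langle\mathcal Z,\Delta\rangle+\lambda(\|\mathcal B\|_*-\|\widehat{\mathcal A}\|_*).
$$

Obtain $\Delta^\perp$ by projecting $\Delta_{(3)}$ onto the orthogonal complements of the column and row spaces of $\mathcal B_{(3)}$. Let $\Delta^\parallel=\Delta-\Delta^\perp$. Then $\Delta^\parallel$ has temporal rank at most $2r$, and $\|\Delta^\parallel\|_*\le\sqrt{2r}\|\Delta\|_{\rm F}$. Moreover,
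$$
\|\widehat{\mathcal A}\|_*\ge\|\mathcal B\|_*+\|\Delta^\perp\|_*-\|\Delta^\parallel\|_*\ge\|\mathcal B\|_*+\|\Delta\|_*-2\|\Delta^\parallel\|_*.
$$
Since $2\langle\mathcal Z,\Delta\rangle\le\lambda\|\Delta\|_*/2$, it follows that
$$
\|\widehat{\mathcal A}-\mathcal A\|_x^2+\tfrac12\lambda\|\Delta\|_*\le b^2+2\lambda\sqrt{2r}\|\Delta\|_{\rm F}.
$$
Also $\|\Delta\|_x^2\le2\|\widehat{\mathcal A}-\mathcal A\|_x^2+2b^2$. The curvature hypothesis therefore gives $\|\Delta\|_{\rm F}^2\le4C_0(b^2+\lambda\sqrt{2r}\|\Delta\|_{\rm F})$. Hence $\|\Delta\|_{\rm F}^2\le C(b^2+r\lambda^2)$. Substituting this into the last display bounds the prediction error. ∎

**Lemma 4** (Lower bounds). *In the standard setting, consider either family below. For every estimator, some member of the family gives $\|\check{\mathcal A}-\mathcal A\|_{\rm F}^2\ge c\psi$ with probability at least $c$.*

*(i) Partition the dates into $b\le T$ fixed blocks whose sizes differ by at most one. On block $j$, let $A_t=\beta I+S_j$, where $S_j$ is supported on the upper-left $p\times q$ corner and $\|S_j\|_{\rm op}\le a$. Here $\beta\ge0$, $\beta+a\le1/2$, and $\psi=\min\{bpq,\ a^2T\min(p,q)\}$.*

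*(ii) Let each $A_t$ be diagonal and supported on its first $p$ diagonal entries. Here $\psi=Tp$.*

*Proof.* The chain rule and $\operatorname{var}(y_t)\le\frac43I$ give
$$
\operatorname{KL}(\mathbb P_{\mathcal A},\mathbb P_{\mathcal B})=\tfrac12\sum_t\mathbb E_{\mathcal A}\|(A_t-B_t)y_{t-1}\|_2^2\le\tfrac23\|\mathcal A-\mathcal B\|_{\rm F}^2. \tag{15}
$$

For (i), put $n=bpq$. A uniformly random $p\times q$ sign matrix has spectral norm at most $C\sqrt{\max(p,q)}$ with probability at least $0.9$. So at least a fraction $0.9^b\ge0.9^n$ of all $b$-tuples of sign matrices satisfy this bound in every component. By Hoeffding's inequality, a Hamming ball of radius $n/8$ contains at most a fraction $e^{-9n/32}$ of all tuples. Greedy selection therefore gives $M\ge e^{n/6}$ such tuples, with $M\ge2$, at mutual Hamming distance greater than $n/8$.

Multiply these matrices by $\delta$, where $\delta^2=c_0\min\{b/T,\ a^2/\max(p,q)\}$. For small $c_0$, they define members of the family. Every block has between $T/(2b)$ and $2T/b$ dates. The pairwise squared Frobenius distances are therefore of order $\delta^2nT/b=c_0\psi$. By (15), the divergences are at most $Cc_0\log M$. For small $c_0$, Fano's inequality, or the two-point bound if $M=2$, gives the claim; see Tsybakov (2009, Chapter 2).

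For (ii), apply the same argument to the $n=Tp$ diagonal signs, with $\delta$ a small constant. The norm constraint then holds automatically. ∎

**Lemma 5** (Weighted Gram matrices). *Let $z_1,\dots,z_T\in\mathbb R^N$ be jointly centered Gaussian, with joint covariance matrix at most $\kappa I$. With probability at least $1-e^{-N}/10$, the sequence is* regular, *meaning that*
$$
\Big\|\sum_{t\in S}z_tz_t'\Big\|_{\rm op}\le C\{N+|S|\log(eT/|S|)\}\qquad\text{for every nonempty }S\subseteq\{1,\dots,T\}.
$$
*A regular sequence satisfies $\max_t\|z_t\|_2^2\lesssim N+\log T$. For all weights $a_t\in[0,1]$, it also satisfies*

*(a) $\ \|\sum_ta_tz_tz_t'\|_{\rm op}\lesssim N+T/N+\log(eN)\sum_ta_t$;*

*(b) $\ \|\sum_ta_tz_tz_t'\|_{\rm op}\lesssim N+(T\sum_ta_t^2)^{1/2}$.*

*For a sequence of length $T+1$, only the constants change.*

*Proof.* Fix $S$ with $|S|=n$. By (F4), the matrix with columns $z_t$, $t\in S$, has expected spectral norm at most $\sqrt\kappa(\sqrt N+\sqrt n)$. By Markov's inequality and (F1), the required bound for $S$ fails with probability at most $\exp\{-N-4n\log(eT/n)\}$ when $C$ is large. There are at most $(eT/n)^n$ such sets. The total failure probability is thus at most $e^{-N}\sum_{n\ge1}e^{-3n}\le e^{-N}/10$. Singletons give the bound on $\max_t\|z_t\|_2^2$.

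Let $n(u)=\#\{t:a_t>u\}$ and $\phi(n)=n\log(eT/n)$, with $\phi(0)=0$. Since $a_t=\int_0^11\{a_t>u\}\,du$,
$$
\Big\|\sum_ta_tz_tz_t'\Big\|_{\rm op}\lesssim N+\int_0^1\phi(n(u))\,du.
$$
For (a), use $\phi(n)=n\log(eN)+n\log\{T/(nN)\}\le n\log(eN)+T/N$ and $\int_0^1n(u)\,du=\sum_ta_t$.

For (b), put $\tau^2=T^{-1}\sum_ta_t^2$. Then $n(u)\le T\min(1,\tau^2/u^2)$, and $\phi$ is increasing on $[0,T]$. The integral is therefore at most
$$
\tau T+\tau T\int_1^\infty s^{-2}\log(es^2)\,ds=4\tau T.\qquad∎
$$
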